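# A note on the oracle properties of sparse reduced-rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Chan showed that reduced-rank regression with a sparse singular value decomposition (RSSVD) retains the oracle properties when only an upper bound on the rank is known. Here, we give a short, self-contained proof of their result. Moving the estimator along the segment toward the true parameter cannot increase any penalty term attached to a true zero, so a single first-order inequality gives root-$n$ consistency. Rank selection, variable selection, and asymptotic normality then follow from the stationarity equations. The only limit theorem required is a central limit theorem for the score. The proof covers every local minimizer in a shrinking neighborhood, gives the limiting covariance explicitly, and applies to stationary time series.

**Keywords:** Adaptive lasso; oracle properties; rank selection; reduced-rank regression; singular value decomposition

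## 1. Introduction

In multivariate regression with a low-rank coefficient matrix, one wants to learn (I) how many latent variables link the responses to the predictors, and (II) which responses and predictors take part in each link. Chen et al. (2012) addressed (II) for known rank by placing an adaptive lasso penalty (Zou 2006) on each layer of the singular value decomposition (SVD). Chen and Chan (2016) showed that the same penalty also addresses (I). By their Theorems 3.2.1 and 3.2.2, it removes the redundant layers, recovers the supports of the other layers, and estimates their nonzero entries with a normal limit. Later work has studied other estimators, based on sequential extraction (Mishra et al. 2017; Chen et al. 2022), exact orthogonality constraints (Uematsu et al. 2019), or debiasing (Zheng et al. 2023). We know of no other proof of the two theorems.

The original proof follows the approach of Knight and Fu (2000). The initial estimator is analyzed through perturbation expansions and a chi-squared limit for sample eigenvalues. A local minimizer is shown to exist, the localized criterion is shown to converge, a profiling argument shows that the limit has a unique minimizer, and the argmax theorem gives normality. Three expansions of optimality conditions then give selection consistency. For existence and uniqueness, the reader is referred to the arguments of Chen et al. (2012). This route is delicate because the criterion is nonconvex, its limit takes infinite values, and the redundant singular vectors are not identifiable.

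Here, we show that no limiting criterion is needed. The large penalty weights all multiply products $|uv|$ in which at least one factor has true value zero. If the estimator moves a fraction $t$ of the way to the truth, that factor is multiplied by $1-t$, while the other grows by a factor of at most $1+t$. Since $(1-t)(1+t)\le 1$, all these terms can be discarded together, whether they come from a zero entry or from a redundant layer. What remains is a least squares inequality that gives the rate. Existence follows from compactness, and rank selection becomes a special case of variable selection.

Several ingredients are borrowed. The parameterization is that of Chen et al. (2012) and Chen and Chan (2016). Testing a local minimizer in the direction of the truth is the method used by Loh and Wainwright (2015) for penalties that separate across coordinates. Proving the rate, then sparsity, then normality is the plan of Fan and Li (2001). The comparison of a bounded score with a diverging weight appears in Zou (2006) and in the original proof. Our contribution is the treatment of the product penalty just described, together with an elementary bound (Lemma 3.2.2) that makes the unidentified vectors harmless.

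## 2. Model and sparse SVD setup

Consider the model

$$Y=XC+E, \tag{1}$$

where $X$ is $n\times p$ with rows $x_i^\top$, $E$ is $n\times q$ with rows $e_i^\top$, and $p$, $q$, and $C$ are fixed. The matrix $C$ has rank $r^*$ and singular values $d_1>\dots>d_{r^*}>0$. An upper bound $r$ with $r^*\le r\le\min(p,q)$ is given, and $d_k=0$ for $k>r^*$. Absorbing the singular values into the singular vectors in any fixed way, write the SVD as

$$C=\sum_{k=1}^r C_k=U^*V^{*\top},\qquad C_k=u_k^*v_k^{*\top}.$$

The $r$ columns $v_k^*$ of $V^*$ are nonzero and orthogonal, and $u_k^*=0$ for $k>r^*$.

For factor matrices and their increments, the subscripts 1 and 2 denote the first $r^*$ and the last $r-r^*$ columns. Thus $U^*=(U_1^*,0)$, and $U_1^*$ has full column rank. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

## 3. The generalized RSSVD estimator

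### 3.1. The criterion

Let $\tilde C$ minimize $\|Y-XM\|$ over matrices $M$ of rank at most $r$, and let $\tilde C_k=\tilde d_k\tilde u_k\tilde v_k^\top$ be its SVD layers. For a fixed $\gamma>0$ and tuning parameters $\lambda_k^{(n)}>0$, the criterion of Chen and Chan (2016, Eq. 6) is

$$Q_n(U,V)=\frac12\|Y-XUV^\top\|^2+\sqrt n\sum_{i,j,k}\rho_{ijk}|u_{ik}v_{jk}|,\qquad \rho_{ijk}=\frac{\lambda_k^{(n)}}{\sqrt n}\,|\tilde d_k\tilde u_{ik}\tilde v_{jk}|^{-\gamma}. \tag{2}$$

We use the conventions $0^{-\gamma}=\infty$ and $\infty\cdot0=0$.

Their theorems concern a local minimizer in the following coordinates. Fix a set $\mathcal L$ of $r$ rows for which the submatrix $R=V^*_{\mathcal L}$ is invertible, and put

$$\mathcal N_n=\Big\{(U,V):\ V_{\mathcal L}=R,\ \ \|(U-U^*)R^\top\|\le \frac{h_n}{\sqrt n},\ \ \|(V-V^*)R^{-1}\|\le \frac{h_n}{\sqrt n}\Big\}. \tag{3}$$

This is their neighborhood $\mathcal N(C,h)$, in which $h$ is of order $\sqrt{\log\log n}$. We allow any $h_n\to\infty$ with $h_n=o(\sqrt n)$.

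Let $(\hat U,\hat V)$ be any measurable choice of a local minimizer of $Q_n$ on $\mathcal N_n$ at which $Q_n$ is finite, and let $\hat d_k=\|\hat u_k\|\|\hat v_k\|$. Since $\mathcal N_n$ is compact and $Q_n$ is lower semicontinuous, such a minimizer exists whenever $Q_n(U^*,V^*)<\infty$. By Lemma 3.2.1(b) below, this event has probability tending to 1.

### 3.2. Theoretical properties

We use the conditions of Chen and Chan (2016). For now, $X$ is nonrandom or independent of $E$; dependent data are treated at the end of this section. The proofs are in the appendix.

**C1.** $\Gamma_n=X^\top X/n$ converges almost surely to a fixed positive-definite matrix $\Gamma$.

**C2.** The errors $e_i$ are i.i.d., with mean zero and positive-definite covariance $\Sigma$.

**C3.** For $k\le r^*$, $\lambda_k^{(n)}/\sqrt n\to0$ and $\lambda_k^{(n)}n^{(\gamma-1)/2}\to\infty$.

**C4.** For $k>r^*$, $\lambda_k^{(n)}n^{(\gamma-1)/2}\to\infty$.

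The first lemma describes the score $W_n=X^\top E/\sqrt n$ and the weights. The second shows that the error in the product controls the error in every identifiable factor.

**Lemma 3.2.1.** *Under C1–C4,*

a. *$\operatorname{vec}W_n\to_d N(0,\Omega)$, where $\Omega=\Sigma\otimes\Gamma$.*

b. *$\rho_{ijk}\to_p0$ if $u^*_{ik}v^*_{jk}\ne0$, and $\rho_{ijk}\to_p\infty$ otherwise.*

**Lemma 3.2.2.** *There is a constant $K$ such that*

$$\|A\|+\|B_1\|\le K\|AV^\top+U^*B^\top\|$$

*for all $A\in\mathbb R^{p\times r}$ and $B,V\in\mathbb R^{q\times r}$ with $B_{\mathcal L}=0$, $V_{\mathcal L}=R$, and $\|V-V^*\|\le1$.*

Call an entry $u_{ik}$ *active* if $u_{ik}^*\ne0$. Call $v_{jk}$ active if $k\le r^*$, $j\notin\mathcal L$, and $v_{jk}^*\neq0$. Let $\hat\theta$ and $\theta^*$ list the estimated and true active entries. Define the matrix $J$ by

$$J\theta=\operatorname{vec}(AV^{*\top}+U^*B^\top),$$

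where $(A,B)$ contains $\theta$ in the active positions and zeros elsewhere. Lemma 3.2.2 with $V=V^*$ shows that $J$ has full column rank. Hence $H=J^\top(I_q\otimes\Gamma)J$ is positive definite.

The two main theorems are numbered as in Chen and Chan (2016).

**Theorem 3.2.1.** *Under C1–C4,*

a. *$\sqrt n(\hat\theta-\theta^*)\to_d N(0,\,H^{-1}J^\top\Omega JH^{-1})$, and all other entries of $\sqrt n(\hat U_1-U_1^*)$ and $\sqrt n(\hat V_1-V_1^*)$ tend to 0 in probability.*

b. *$\sqrt n\,\hat d_k\to_p0$ for $k>r^*$.*

**Theorem 3.2.2.** *Under C1–C4, with probability tending to 1,*

a. *$\hat u_k$ has the same support as $u_k^*$, and $\hat v_k$ the same support as $v_k^*$, for every $k\le r^*$.*

b. *$\hat d_k=0$ for every $k>r^*$.*

The proof also shows that, with probability tending to 1, both norm constraints in Eq. (3) are slack after an arbitrarily small change in $\hat V_2$ that affects neither $Q_n$ nor the fit. Thus $\mathcal N_n$ contains a local minimizer subject to $V_{\mathcal L}=R$ alone.

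For a time series $y_t=C^\top x_t+e_t$, the independence assumptions are replaced by the following condition.

**C5.** The process $(y_t,x_t)$ is stationary and ergodic. For some filtration $(\mathcal F_t)$, both $x_{t+1}$ and $e_t$ are $\mathcal F_t$-measurable, and $\mathrm E(e_t\mid\mathcal F_{t-1})=0$. Also, $\mathrm E(\|x_t\|^2\|e_t\|^2)<\infty$.

The last requirement is implicit in Chen and Chan's use of the martingale central limit theorem, and it cannot be omitted (see section 4). It follows from C1 whenever $\mathrm E(e_te_t^\top\mid\mathcal F_{t-1})=\Sigma$, as in a causal stationary vector autoregression with i.i.d. innovations.

**Corollary 3.2.1.** *Under C1 and C3–C5, both theorems hold with $\Omega=\mathrm E(e_te_t^\top\otimes x_tx_t^\top)$.*

## 4. Discussion

We have derived the oracle properties from a central limit theorem, Weyl's inequality, and first-order conditions. Two features of the formulation deserve comment; neither example below is used in the proofs.

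First, the restriction $V_{\mathcal L}=R$ belongs to the original result and cannot simply be removed. Take $p=q=r=r^*=2$ and $\lambda_2^{(n)}=o(\lambda_1^{(n)})$. Let $u_1^*,v_1^*$ be positive multiples of $(2,1)^\top$, and let $u_2^*,v_2^*$ be positive multiples of $(1,-2)^\top$. Replacing $(u_1,v_2)$ by $(u_1+tu_2,\,v_2-tv_1)$ leaves $UV^\top$ unchanged. At any consistent estimator of $(U^*,V^*)$, the penalty has derivative $\lambda_1^{(n)}\{c(2^{-\gamma}-2)+o_p(1)\}$ along this path, with $c>0$. So no unrestricted local minimizer is consistent for the factors.

Second, the product moment in C5 is needed for the root-$n$ rate. Take $p=q=r=r^*=1$, let the $x_t$ be i.i.d. with finite second and infinite fourth moment, and let $e_t=\pm x_t$ with independent fair signs. All other requirements of C1, C2, and C5 hold, but $W_n=n^{-1/2}\sum_t\pm x_t^2$ is not bounded in probability. Since $\tilde C$ is still consistent, a root-$n$ consistent estimator would satisfy Eq. (7) below with right side $o_p(1)$, which would force $W_n=O_p(1)$.

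As in the original result, the coordinates depend on the true parameter and the dimensions are fixed. It would be useful to adapt the argument to a data-driven normalization and to growing $p$ and $q$.

## Appendix: Proofs

**Proof of Lemma 3.2.1.** (a) Condition on $X$. Then $\operatorname{vec}W_n=n^{-1/2}\sum_i e_i\otimes x_i$ is a sum of independent centered vectors, with covariance $\Sigma\otimes\Gamma_n\to\Omega$. Convergence of $n^{-1}\sum_i\|x_i\|^2$ implies $m_n=\max_{i\le n}\|x_i\|/\sqrt n\to0$. For each $\epsilon>0$, the Lindeberg sum is at most $\operatorname{tr}(\Gamma_n)\,\mathrm E\{\|e_1\|^2 1(m_n\|e_1\|>\epsilon)\}\to0$. The Lindeberg–Feller theorem gives (a).

(b) We combine the usual least squares comparison (as in Bunea et al. 2011) with the eigenvector residual argument of Davis and Kahan (1970). Expanding $\|Y-X\tilde C\|^2\le\|Y-XC\|^2$ shows that $Z=\sqrt n(\tilde C-C)$ satisfies $\langle\Gamma_nZ,Z\rangle\le2\langle W_n,Z\rangle$. Hence $Z=O_p(1)$.

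Weyl's inequality states that the $k$th singular values of two matrices differ by at most the norm of their difference (Horn and Johnson 2013, section 7.3). So $\tilde d_k-d_k=O_p(n^{-1/2})$, and in particular $\tilde C_k=O_p(n^{-1/2})$ for $k>r^*$. For $k\le r^*$,

$$(C^\top C-d_k^2I)\tilde v_k=(C^\top C-\tilde C^\top\tilde C)\tilde v_k+(\tilde d_k^2-d_k^2)\tilde v_k=O_p(n^{-1/2}).$$

The kernel of the fixed matrix on the left is the line spanned by $v_k^*$, so the unit vector $\tilde v_k$ lies within $O_p(n^{-1/2})$ of that line. If $P_k$ is the orthogonal projection onto the line, then $\tilde C_k=\tilde C\tilde v_k\tilde v_k^\top=CP_k+O_p(n^{-1/2})$, and $CP_k=C_k$.

Thus $\tilde d_k\tilde u_{ik}\tilde v_{jk}=u_{ik}^*v_{jk}^*+O_p(n^{-1/2})$ for all $i,j,k$, and (b) follows from C3 and C4. ∎

**Proof of Lemma 3.2.2.** Put $M=AV^\top+U^*B^\top$. The columns of $M$ indexed by $\mathcal L$ form the matrix $AR^\top$, so $\|A\|\le\|R^{-1}\|\|M\|$. The bound on $B_1$ then follows from $U_1^*B_1^\top=M-AV^\top$, because $U_1^*$ has a left inverse and $V$ is bounded. ∎

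**Proof of Theorems 3.2.1 and 3.2.2.** Since $h_n=o(\sqrt n)$, the set $\mathcal N_n$ shrinks to $(U^*,V^*)$. Define

$$A=\sqrt n(\hat U-U^*),\qquad B=\sqrt n(\hat V-V^*),$$

$$\Delta=\sqrt n(\hat U\hat V^\top-C)=A\hat V^\top+U^*B^\top,\qquad G=\Gamma_n\Delta-W_n.$$

The gradient of the loss $\frac12\|Y-XM\|^2$ at $M=\hat U\hat V^\top$ is $\sqrt n\,G$. For large $n$, Lemma 3.2.2 gives

$$\|A\|+\|B_1\|\le K\|\Delta\|. \tag{4}$$

*Step 1: The rate.* Consider the segment $(1-t)(\hat U,\hat V)+t(U^*,V^*)$, $0\le t\le1$, which lies in the convex set $\mathcal N_n$. For large $n$, each entry $\hat z$ of the estimator and its true value $z^*$ satisfy $|\hat z-z^*|\le|\hat z|$. Indeed, this is an equality if $z^*=0$, and otherwise it follows from $\hat z\to z^*$. Along the segment, therefore,

$$|z(t)|\le(1+t)|\hat z|\ \text{ always},\qquad |z(t)|=(1-t)|\hat z|\ \text{ if } z^*=0. \tag{5}$$

Since $(1-t)(1+t)\le1$, no penalty term with $u_{ik}^*v_{jk}^*=0$ exceeds its value at $t=0$.

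Every other penalty term has $k\le r^*$, and its derivative at $t=0$ is at most $\rho_{ijk}|a_{ik}\hat v_{jk}+\hat u_{ik}b_{jk}|$. This is $o_p(1)\|\Delta\|$, by Lemma 3.2.1(b) and Eq. (4). The derivative of the loss at $t=0$ is $-\langle G,D\rangle$, where

$$D=A\hat V^\top+\hat UB^\top=\Delta+A(\hat V-V^*)^\top .$$

Local minimality thus implies

$$\langle\Gamma_n\Delta-W_n,\,D\rangle\le o_p(1)\|\Delta\|. \tag{6}$$

By Eq. (4), $\|D-\Delta\|\le o(1)\|\Delta\|$. If $\mu>0$ is the smallest eigenvalue of $\Gamma$, Eq. (6) gives

$$\{\mu-o_p(1)\}\|\Delta\|^2\le\{2\|W_n\|+o_p(1)\}\|\Delta\|.$$

Hence $\Delta$, $A$, $B_1$, and $G$ are all $O_p(1)$.

*Step 2: Rank and supports.* Because $h_n\to\infty$, the point $(\hat U,(\hat V_1,V_2^*))$ satisfies both norm constraints in Eq. (3) strictly, with probability tending to 1. We work on this event. Each entry of $\hat U$ can then be varied in both directions, and differentiation gives

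$$|(G\hat V)_{ik}|=\sum_j\rho_{ijk}|\hat v_{jk}|\qquad\text{whenever }\hat u_{ik}\ne0. \tag{7}$$

The left side is $O_p(1)$. If $u_{ik}^*=0$, the right side tends to infinity in probability, by Lemma 3.2.1(b) and $\hat v_k\to v_k^*\ne0$. Hence $P(\hat u_{ik}\ne0)\to0$ for each such entry. These entries include all of $\hat U_2$, which proves part (b) of both theorems.

Once $\hat U_2=0$, the criterion does not depend on $\hat V_2$. Moving $\hat V_2$ slightly toward $V_2^*$ therefore gives another local minimizer with the same $\hat U$, $\hat V_1$, and $G$. By convexity of the norm, it satisfies both norm constraints strictly. Differentiating there gives

$$|(G^\top\hat U)_{jk}|=\sum_i\rho_{ijk}|\hat u_{ik}|\qquad\text{whenever }\hat v_{jk}\ne0,\ k\le r^*,\ j\notin\mathcal L. \tag{8}$$

Since $\hat u_k\to u_k^*\ne0$ for $k\le r^*$, the same comparison shows that $P(\hat v_{jk}\ne0)\to0$ for these indices if $v^*_{jk}=0$. The rows of $\hat V$ in $\mathcal L$ equal their true values, and every entry with a nonzero true value is nonzero for large $n$. This proves Theorem 3.2.2(a), and with it the claim about the other entries in Theorem 3.2.1(a).

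*Step 3: Normality.* When the supports are correct, Eqs. (7) and (8) hold at every active entry, and only weights with $u^*_{ik}v^*_{jk}\neq0$ contribute to their right sides. These sides are therefore $o_p(1)$. Since $G=O_p(1)$, we may replace $(\hat U,\hat V)$ by $(U^*,V^*)$ on the left. The active entries of $(GV^*,G^\top U^*)$ form the vector $J^\top\operatorname{vec}G$, so

$$J^\top\{(I_q\otimes\Gamma_n)\operatorname{vec}\Delta-\operatorname{vec}W_n\}=o_p(1).$$

Also, $\Delta=AV^{*\top}+U_1^*B_1^\top+o_p(1)$, so Step 2 gives $\operatorname{vec}\Delta=J\sqrt n(\hat\theta-\theta^*)+o_p(1)$. Substitution yields

$$\sqrt n(\hat\theta-\theta^*)=H^{-1}J^\top\operatorname{vec}W_n+o_p(1),$$

and Lemma 3.2.1(a) gives the stated limit. ∎

**Proof of Corollary 3.2.1.** Independence and C2 were used only in Lemma 3.2.1(a). Under C5, each linear combination $\xi_t$ of the entries of $e_t\otimes x_t$ is a stationary, ergodic, square-integrable martingale difference sequence. For any such sequence, $n^{-1/2}\sum_{t\le n}\xi_t\to_dN(0,\mathrm E\xi_1^2)$ (Billingsley 1999, Theorem 18.3). The Cramér–Wold device gives Lemma 3.2.1(a) with the stated $\Omega$, and the remaining arguments are unchanged. ∎
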